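# Dimension and the Local Cheeger Inequality for PageRank on Neighborhood Graphs

Claude

*Autonomous unpublished manuscript*

## 1 Main results.

To see what geometry contributes to local clustering, we study the worst-case performance of personalized PageRank (PPR) over all neighborhood graphs in a given dimension. Let $X\subset\mathbb R^d$ be finite, join two distinct points when their distance is at most $r$, and assume the resulting graph is connected. Write $\mathrm{vol}(S)$ for the total degree of $S\subset X$, $\mathrm{cut}(S)$ for the number of edges leaving $S$, and
$$\Phi(S)=\frac{\mathrm{cut}(S)}{\min\{\mathrm{vol}(S),\mathrm{vol}(X\setminus S)\}}$$
for its normalized cut. With $P$ the simple random walk matrix, the PPR vector with seed $v$ and teleportation parameter $\alpha\in(0,1)$ solves $p_v=\alpha e_v+(1-\alpha)p_v(I+P)/2$. Its sweep cuts are the sets $\{y:p_v(y)/\deg(y)>\beta\}$. Let $\widehat\Phi(v,\alpha)$ be the smallest normalized cut of a nonempty proper sweep cut.

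Given a set of normalized cut $\phi$, and under conditions on the degrees, Green, Balakrishnan and Tibshirani [5] show that most seeds in the set satisfy
$$\widehat\Phi(v,\alpha)\lesssim\sqrt{\phi\,\log(20|E|/d_{\min}^2)}\qquad\text{for }60\phi\le\alpha\le70\phi .$$
On samples from a fixed regular density, this logarithm stays bounded as the sample grows. It diverges, however, when $r\to0$ or the density develops a deep valley. We ask whether it can be replaced by a quantity that depends on the data only through the dimension, and what the right quantity is.

### 1.1 Upper bound for PPR.

Throughout, $c,c_0,c_1,\dots$ are positive universal constants.

**Theorem 1.** *Let $C\subset X$ satisfy $\mathrm{vol}(C)\le\frac23\mathrm{vol}(X)$ and $\Phi(C)\le\phi<1/70$, and let $60\phi\le\alpha\le70\phi$. There is $C^g\subset C$ with $\mathrm{vol}(C^g)\ge\frac56\mathrm{vol}(C)$ such that every $v\in C^g$ satisfies*
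$$\widehat\Phi(v,\alpha)\le\begin{cases}c\sqrt{\phi},&d=1,\\ c\sqrt{d\,\phi\log(1/\phi)},&d\ge2.\end{cases}$$

Nothing is assumed about the number of points, their distribution, the radius or the degrees.

### 1.2 Lower bound for PPR.

On the line, Theorem 1 attains the rate in Cheeger's inequality. In every other dimension the logarithm is unavoidable, even for random samples, and even if both the seed in $C$ and $\alpha$ are tuned.

**Theorem 2.** *For each $d\ge2$ there is $\phi_0(d)>0$ with the following property. For every $\phi\le\phi_0(d)$ and $r>0$, there are a smooth compactly supported density $f$ on $\mathbb R^d$ and a set $\mathcal C\subset\mathbb R^d$ such that, if $X$ consists of $n$ independent samples from $f$, then with probability at least $1-b_1e^{-b_2n}$:*

- *the graph is connected, $\mathrm{vol}(\mathcal C\cap X)\le\frac12\mathrm{vol}(X)$, and $\Phi(\mathcal C\cap X)\le\phi$;*
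- *for every $v\in\mathcal C\cap X$ and every $\alpha\in(0,1)$,*
$$\widehat\Phi(v,\alpha)\ge c\sqrt{d\,\phi\log(1/\phi)}.$$

*Here $b_1,b_2>0$ do not depend on $n$.*

Thus, for $d\ge2$ and small $\phi$, the worst case is determined up to a universal constant, including its dependence on $d$.

### 1.3 Comparison with earlier bounds.

For general graphs, Andersen, Chung and Lang [2] prove the bound $O(\sqrt{\phi\log\mathrm{vol}(C)})$. It improves when $C$ is internally well connected (Zhu, Lattanzi and Mirrokni [11]) or when the graph has further expansion properties (Kwok, Lau and Lee [9]). Theorem 1 needs neither assumption. Kumar, Seshadhri and Stolman [7] obtain size-independent guarantees for truncated random walks on minor-free graphs of bounded degree. In our setting degrees may vary arbitrarily, and the main task in the upper bound is to control this variation.

For random walks and evolving sets, the logarithm can be traded for a larger output volume [8, 10]. A sweep of the second eigenvector always achieves $2\sqrt\phi$. Theorem 2 shows that PPR seeded in $C$ can fall short of that rate already in the plane.

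Two earlier hard cases are related to ours. That of [11] combines long paths with a weak link, to show that the bound in that paper is tight. Chan, Kwok and Lau [4] use a noisy hypercube, on which the level sets of diffusions are Hamming balls and so expand *while they are small*. We use both ideas. Since we allow sweep cuts of any volume, we must also hide the large level sets, and we must do so in fixed dimension.

### 1.4 Scope.

- The densities in Theorem 2 are very non-uniform and are supported on many small balls. We make no claim about nearly uniform densities on regular domains.
- For $d=1$ we prove only the upper bound.
- Both theorems concern the exact PPR vector.

## 2 Proof of Upper Bound.

The proof has three steps.

1. We bound $\widehat\Phi$ in terms of the number of scales over which $p_v$ spreads its mass.
2. We show that in $\mathbb R^d$ a typical seed sees $O(d\log(1/\phi))$ scales.
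3. We show that on the line it sees $O(1)$ scales.

Since $\widehat\Phi\le1$, we may assume $\phi$ is below any fixed constant. Put $a=2\alpha/(1-\alpha)$, so that $120\phi\le a\le1/100$. Then $p_v$ is the law of simple random walk from $v$ after $J$ steps, where $\mathbb P(J\ge j)=(1+a)^{-j}$ and $\mathbb EJ=1/a$. The kernel $k(v,y)=p_v(y)/\deg(y)$ is symmetric, and
$$\sum_{z\sim y}\big(k(v,y)-k(v,z)\big)=a\big(\mathbf 1\{y=v\}-p_v(y)\big).\tag{1}$$

Start the walk from the degree measure on $C$. At most $\mathrm{cut}(C)$ mass leaves $C$ in each step, so, as in [2],
$$\sum_{v\in C}\deg(v)\,p_v(X\setminus C)\le\mathrm{cut}(C)/a\le\mathrm{vol}(C)/120 .$$
After discarding at most $1/8$ of the volume of $C$, the remaining seeds therefore satisfy
$$p_v(C)\ge14/15.\tag{2}$$
Each case below discards two further fractions of at most $1/50$, which leaves at least $5/6$.

### 2.1 Sweep cuts and scales.

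The first lemma uses the drop argument of Andersen and Chung [1].

**Lemma 1.** *Suppose $\sum_y\deg(y)(k(v,y)-M)_+\le1/20$. If $\mathrm{vol}(A)\le\frac23\mathrm{vol}(X)$ and $p_v(A)\ge9/10$, then*
$$\widehat\Phi(v,\alpha)^2\le3\cdot10^4\,a\log\big(20M\,\mathrm{vol}(A)\big).$$

*Proof.* Let $\psi=\widehat\Phi(v,\alpha)$, and let $k^*$ be the decreasing rearrangement of $k(v,\cdot)$ with respect to volume. For $x\le0.9\,\mathrm{vol}(X)$ put $x^+=(1+\psi/40)x$.

If $k^*(x^+)<k^*(x)$, the sweep cut $S=\{k(v,\cdot)\ge k^*(x)\}$ has volume in $[x,x^+]$, so $\mathrm{cut}(S)\ge\psi x/20$. At most $x^+-x=\psi x/40$ cut edges end where $k(v,\cdot)>k^*(x^+)$. Summing (1) over $S$ shows that the drops of $k(v,\cdot)$ across all cut edges total at most $a$. Hence in all cases
$$k^*(x)-k^*(x^+)\le40a/(\psi x).$$
Iterating until the argument exceeds $0.9\,\mathrm{vol}(X)$ gives
$$k^*(x)\le\frac1{0.9\,\mathrm{vol}(X)}+\frac{1640a}{\psi^2x}.$$
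The integral of $k^*$ up to $1/(20M)$ is at most $1/10$. Therefore $\mathrm{vol}(A)>1/(20M)$, and
$$\frac9{10}\le\int_0^{\mathrm{vol}(A)}k^*\le\frac1{10}+\frac{20}{27}+\frac{1640a}{\psi^2}\log\big(20M\,\mathrm{vol}(A)\big).\qquad\square$$

### 2.2 Dimension two and higher.

We show that $1/M$ and $\mathrm{vol}(A)$ can both be compared with $\deg(v)^2$.

Let $\delta=5^{-d}/50$, and call a neighbor $z$ of $v$ *light* if $\deg(z)\le\delta\deg(v)$. The neighbors of $v$ are covered by $5^d$ balls of radius $r/2$, each of which induces a clique. A ball containing a light neighbor has at most $2\delta\deg(v)$ points, so at most $1/25$ of the neighbors are light. In the identity
$$p_v=\frac a{1+a}e_v+\frac1{(1+a)\deg(v)}\sum_{z\sim v}p_z,$$
the first term and the light neighbors contribute total mass at most $1/20$. Since $p_z(y)=\deg(y)p_y(z)/\deg(z)$, the other neighbors contribute at most $\deg(y)/(\delta\deg(v)^2)$ at $y$. So we may take $M=50\cdot5^d/\deg(v)^2$ in Lemma 1.

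Let $A_v$ be the set of points of $C$ within distance $r/\phi$ of $v$. Since $\mathbb P(J>1/\phi)\le1/120$, (2) gives $p_v(A_v)\ge9/10$.

Partition $X$ into the Voronoi cells $Q$ of a maximal $r/2$-separated subset. Each cell is a clique. Call two cells *near* if their centers are within $r/\phi+r$. By packing, each cell is near at most $D=(9/\phi)^d$ cells. Let $\mathrm v(Q)=\mathrm{vol}(C\cap Q)$, and discard

- the cells $Q$ with $\sum_{Q'\text{ near }Q}\mathrm v(Q')>50D\,\mathrm v(Q)$, and
- the points $v\in C\cap Q$ with $\deg(v)<\mathrm v(Q)/(50|Q|)$.

Summing over cells shows that each rule removes at most $\mathrm{vol}(C)/50$. A remaining seed $v\in Q$ satisfies
$$\mathrm{vol}(A_v)\le2500D|Q|\deg(v)\le5000D\deg(v)^2.$$
Thus $M\,\mathrm{vol}(A_v)\le250000\,(45/\phi)^d$, and Lemma 1 proves Theorem 1 for $d\ge2$.

### 2.3 Dimension one.

Scale so that $r=1$, and use the cells $Q=X\cap[j/2,(j+1)/2)$. Let $\Lambda=10^5$, $\epsilon=10^{-8}$ and $Q^\circ=\{z\in Q:\deg(z)\le\Lambda|Q|\}$. Call $v\in C\cap Q^\circ$ *regular* if each of $(-\infty,v]$ and $[v,\infty)$ contains at least $\epsilon|Q|$ points of $Q^\circ$.

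We first bound the volume of the irregular points of $C$. They are of three kinds.

- *Points $v\in Q\setminus Q^\circ$.* The neighbors of $v$ lie in five cells, so at least half of them lie in cells of size exceeding $\Lambda|Q|/10$. At most $\mathrm{cut}(C)$ of these pairs $(v,z)$ have $z\notin C$. A point $z\in C$ occurs in at most $100\deg(z)/\Lambda$ of them, because its own cell has size at most $2\deg(z)$. These points therefore have volume at most $(2\phi+200/\Lambda)\mathrm{vol}(C)$.
- *Points of $Q^\circ$, where $|C\cap Q|<|Q|/2$.* At least a fraction $1/(2\Lambda)$ of their edges leave $C$, so they have volume at most $2\Lambda\phi\,\mathrm{vol}(C)$.
- *The remaining irregular points.* Their cells satisfy $\mathrm{vol}(C\cap Q)\ge|Q|^2/4$, and they contribute at most $2\epsilon\Lambda|Q|^2$ per cell. The total is at most $8\epsilon\Lambda\,\mathrm{vol}(C)$.

For small $\phi$ the sum is at most $\mathrm{vol}(C)/50$. Now let $M_v=\max_{z\ne v}k(v,z)$.

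**Lemma 2.** *If $v$ is regular and $y>v$, then $k(v,y)\ge c_0M_v\,p_y\big((-\infty,v]\big)$. The mirror statement holds for $y<v$.*

*Proof.* Write $F=k(v,\cdot)$, and let $\mathcal N[z]$ be the closed neighborhood of $z$. Let $I$ be the set of points of $X$ between the extreme points of $Q^\circ$, inclusive, where $v\in Q$. For $z\in I$, the set $\mathcal N[z]$ is covered by the closed neighborhoods of the two extreme points. Hence $\deg(z)\le2\Lambda|Q|+1$.

Let $z^*\ne v$ attain $M_v$. By (1), $\sum_{z\in\mathcal N[z^*]}(F(z)-M_v)>0$, and only the term $z=v$ can be positive. Thus $z^*\sim v$ and $F(v)>M_v$. Let $I'$ consist of $v$ and the points of $I$ on the same side of $v$ as $z^*$. Then $I'\subset\mathcal N[z^*]$, and dropping nonpositive terms gives $\sum_{I'}F\ge\epsilon|Q|M_v$. Since $I$ is a clique, (1) yields, for $z\in I\setminus\{v\}$,
$$F(z)=\frac{\sum_{\mathcal N[z]}F}{(1+a)\deg(z)+1}\ge\frac{\epsilon M_v}{5\Lambda}.$$

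Run the walk $Y$ from $y$ until the time $\tau$ at which it enters $(-\infty,v]$. Given $\tau$ and the earlier path, $Y_\tau$ is uniform on the $j$ rightmost points of $X\cap(-\infty,v]$, for some $j\le\deg(v)+1\le2\Lambda|Q|$. At least a fraction $\epsilon/(2\Lambda)$ of these points lie in $I$. Therefore
$$F(y)=\mathbb E\big[(1+a)^{-\tau}F(Y_\tau)\big]\ge\frac{\epsilon^2M_v}{10\Lambda^2}\,\mathbb P(J\ge\tau),$$
and $\mathbb P(J\ge\tau)\ge p_y((-\infty,v])$. $\square$

Put $\delta=c_0/3000$ and $\mathcal B_y=\{v\text{ regular}:k(v,y)<\delta M_v\}$, which does not contain $y$. Applying Lemma 2 to the nearest element of $\mathcal B_y$ on each side of $y$ gives $p_y(\mathcal B_y)\le1/1500$. By symmetry of $k$,
$$\sum_{v\text{ regular}}\deg(v)\,p_v\{y\in C:k(v,y)<\delta M_v\}=\sum_{y\in C}\deg(y)\,p_y(\mathcal B_y)\le\frac{\mathrm{vol}(C)}{1500}.$$
After discarding another $\mathrm{vol}(C)/50$, the probability on the left is at most $1/30$. By (2), the set $A=\{y\in C:k(v,y)\ge\delta M_v\}$ then has $p_v(A)\ge9/10$. It also satisfies $M_v\mathrm{vol}(A)\le1/\delta$. Finally, (1) at $v$ gives $\deg(v)(k(v,v)-M_v)\le a$. Lemma 1 with $M=M_v$ completes the proof of Theorem 1. $\square$

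## 3 Proof of Lower Bound.

The hard cluster is a subdivided hypercube, which leaks slowly into paths of exponentially growing weight. Small level sets expand because small subsets of the cube do. By the time a level set is large, it has taken in so much of these paths that they supply its boundary. We proceed as follows.

1. We describe a weighted network with this structure.
2. We realize it in $\mathbb R^d$.
3. We estimate its Green's function for every $\alpha$.
4. We identify levels at which the paths carry enough volume.
5. We bound the normalized cut of every level set, and pass to random samples.

### 3.1 The hard network.

A *network* is a finite set $V\subset\mathbb R^d$ of *sites* with weights $w(z)>0$. Sites within distance $r$ are joined by an edge of weight $\kappa(z,z')=w(z)w(z')$, including a loop at each site. Put $m(z)=\sum_{z'}\kappa(z,z')$, and define $\mathrm{vol}$, $\mathrm{cut}$ and $\Phi$ using $m$ and $\kappa$.

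Let $B\ge100$ be a universal constant, to be fixed in Lemma 8. Let $\ell$ be an even integer, always assumed large in terms of $d$, and set
$$N=\lfloor10^{-4}d\log\ell\rfloor,\qquad\mu=B/\ell,\qquad L=\ell^2.$$
Let $\omega=1$ if $d\ge3$ and $\omega=2$ if $d=2$. The network has the following parts, and no edges other than those described.

**Knots.** There are disjoint sets $K_x$, $x\in\{0,1\}^N$, each with cardinality and volume at most $\ell^{0.01}$. Each is connected through edges of weight at least $\ell^{-0.8}$. Edges between different knots have total weight at most $\ell^{-1.1}$, and there are none if $d\ge3$.

**Corridors.** For each edge $xy$ of the cube, $\omega$ paths with $\ell$ edges join $K_x$ to $K_y$. All their sites, including the endpoints, have weight 1.

**Chains.** Each knot is the start of $\omega$ paths $z_0,z_1,\dots,z_L$, with $z_0$ in the knot and weights
$$w_0=1,\qquad w_1=\mu,\qquad w_i=e^{\eta(i-2)}\quad(i\ge2).$$
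One chain has rate $\eta=\mu$. If $d=2$, the other has rate $\eta=N^2/\ell$.

**Sink.** The last site of each chain is adjacent to a connected set of sites called the sink. Its sites have weights $W,W^2,W^3,\dots$, ordered so that each site except the heaviest, $o$, has a heavier neighbor. We take $W$ large in terms of everything else.

Let $C$ be the union of the knots and corridors. Then $\mathrm{cut}(C)=\omega2^N\mu$ and $\mathrm{vol}(C)\ge\omega2^NN\ell$. For large $W$ we have $\mathrm{vol}(C)\le\mathrm{vol}(V)/4$, and so
$$\Phi(C)\le B/(N\ell^2).\tag{3}$$
For $T\subset V$, let $F(T)$ be the number of corridors contained in $T$, endpoints included.

**Lemma 3.** *(a) If $T$ meets the sink and $o\notin T$, then $\mathrm{vol}(T)\le2\,\mathrm{cut}(T)$.*

*(b) If $T$ avoids the sink, then*
$$\mathrm{vol}(T\setminus C)\le2\ell\,\mathrm{cut}(T)\qquad\text{and}\qquad\mathrm{vol}(T)\le7\ell\,\mathrm{cut}(T)+4\ell F(T).$$

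*Proof.* (a) If the largest weight in $T$ is $W^j$, then $\mathrm{cut}(T)\ge W^{2j+1}$. On the other hand, $\mathrm{vol}(T)-\mathrm{cut}(T)\le(\sum_Tw)^2\le4W^{2j}$.

(b) Let $z_i$, $i\ge1$, be the last site of a chain that lies in $T$. If $i=1$, it has volume at most $3\mu$ and a cut edge of weight $\mu$. If $i\ge2$, its forward edges are cut and weigh at least $w_i^2$. Apart from those edges, $z_1,\dots,z_i$ have volume at most $5w_i^2/\eta\le\ell w_i^2$. This proves the first bound.

A knot that meets both $T$ and its complement contains a cut edge of weight at least $\ell^{-0.8}$, which exceeds the knot's volume divided by $\ell$. Charge each knot contained in $T$ to one of its corridors. A corridor meeting $T$ then accounts for volume at most $4\ell$, and it either lies in $T$ or contains a cut edge of weight 1. $\square$

### 3.2 Realization in $\mathbb R^d$.

Both constructions work for every $r\in(1.1,1.14)$. Other radii follow by scaling.

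**Case $d\ge3$.** Let $R=\lceil\ell^{0.005}\rceil$ and $\ell'=\ell+2R$. Draw points $\xi_x$ independently and uniformly from the ball of radius $\ell/10$ in $\mathbb R^{d-1}$. Place a *center* at $(\xi_x,0)$ if $x$ has even parity, and at $(\xi_x,\ell')$ otherwise. For each cube edge, place a site of weight 1 at every integer height on the segment joining the two centers. These sites induce a path.

We require two properties:

- $|\xi_x-\xi_y|>2\ell'/R$ for all $x\ne y$;
- segments of disjoint cube edges are horizontally more than 2 apart at every integer height.

To estimate the probability that the second fails at a given height, condition on all the points except one whose coefficient at that height is at least $1/2$. The total failure probability is at most
$$4^N(40/R)^{d-1}+N^24^N\cdot2\ell\,(40/\ell)^{d-1}.$$
This tends to zero, because $4^N\le\ell^{d/5000}$. Fix a successful draw.

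If sites on two different segments are adjacent, the segments are horizontally within 2 at the height of either site. So the segments share a center, and both sites are within $R$ steps of it. Let $K_x$ consist of the center and the next $R$ sites on each of its segments. Its volume is $O(N^2R)$, and the remaining portions of the segments are corridors.

Run the chains vertically with unit spacing, downward from even centers and upward from odd ones. For the sink, take a finite connected set in each of the two horizontal hyperplanes one step beyond the ends of the chains, containing the points directly beyond those ends. Join these two sets by a distant path.

**Case $d=2$.** We first draw paths in $\mathbb Z^2$, along grid lines whose coordinates are multiples of 10. Sites have weight 1 unless stated otherwise.

For each $x$, place on the horizontal axis a path of sites of weight $\sqrt N$, called the *bus* of $x$, through $N+2$ consecutive points of $10\mathbb Z$. Above each of the first two points, start a vertical chain whose site $z_0$ is at height 1. From the other $N$ points, draw nested *arches* in the upper half-plane, returning to the axis at the next $N$ points of $10\mathbb Z$ to the right of the bus. Give each arch between $\ell+4$ and $\ell+O(N)$ edges. Place these blocks side by side. The sink is a horizontal path one step above the ends of the chains.

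Label the arches of $x$ by the neighbors $y$ of $x$ in the cube. Join the free end of the arch labelled $y$ to the bus of $y$ by a *wire*, which goes down, across, and up. Give the wires distinct endpoints and distinct depths. Each wire then has $O(N2^N)$ sites, and the wires meet only in $O(N^24^N)$ transversal crossings.

Modify each crossing as follows, in coordinates centered at it. Let $\varepsilon=\ell^{-0.4}$.

- The horizontal wire keeps $(0,0)$, with weight $\varepsilon^2$.
- In place of $(0,0)$ and $(0,\pm1)$, the vertical wire uses $(0,\pm0.55)$ with weight $\varepsilon$ and $(0,\pm1.3)$ with weight 1.

Since $1.1<r<\sqrt{1+0.55^2}$, both wires remain paths, with edge weights at least $\varepsilon^2=\ell^{-0.8}$. At the crossing they are joined only by two edges of weight $\varepsilon^3=\ell^{-1.2}$.

In each arch, choose a corridor of $\ell$ edges that omits at least two edges at each end. The knot $K_x$ consists of the bus of $x$, its two sites $z_0$, the initial pieces of its arches, the wires entering it, and the final pieces of the arches attached to those wires. Since $4^N\le\ell^{0.0004}$, all the required bounds hold.

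### 3.3 Green's function of the network.

Let $Z$ consist of the sink and the last site of each chain. Let $V_0$ consist of $C$ and the chain sites $z_i$ with $i\le N\ell/B$. Fix any $a>0$ and $v\in C$. Let $g$ vanish on $Z$ and solve
$$\sum_{z'}\kappa(z,z')\big(g(z)-g(z')\big)+a\,m(z)g(z)=\mathbf 1\{z=v\},\qquad z\notin Z.\tag{4}$$
The function $g$ is positive off $Z$ and does not depend on $W$. We call $\kappa(z,z')(g(z)-g(z'))$ the *current* from $z$ to $z'$. Put
$$U(x)=\max_{K_x}g,\qquad U^*=\max_xU(x).$$
If $v\in K_x$, set $x_0=x_1=x$. Otherwise let $x_0x_1$ be the cube edge whose corridor contains $v$.

Define $\theta>0$ by $2\cosh\theta=2+3a$, and let $t=\ell\theta$. We have $1+a\le e^\theta$ and $a\le\theta e^\theta$, and $a\le\theta^2/2$ if $\theta\le1$.

Along a corridor without $v$ in its interior, $g$ is a combination of $e^{\pm\theta i}$. If the endpoints are $z,z'$, the value at the midpoint is
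$$\frac{g(z)+g(z')}{2\cosh(t/2)},\tag{5}$$
and the current entering from $z$ is $\sigma g(z)-\gamma g(z')$, where
$$\gamma=\frac{\sinh\theta}{\sinh t}\in\Big[\frac{e^{-t}}\ell,\frac1\ell\Big],\qquad\sigma=1-\frac{\sinh(t-\theta)}{\sinh t}=\gamma\,\frac{\cosh(t-\theta/2)}{\cosh(\theta/2)}\le\theta+\frac1\ell.\tag{6}$$
If $v$ is in the interior, a positive amount is subtracted from this current.

The current entering a chain is $g(z_0)$ times a coefficient that depends only on $a$ and $\eta$. The coefficient is at most $\mu$. It increases with $a$, and at $a=0$ the series law bounds it below by $(2/\mu+1/(2\eta))^{-1}\ge0.4\mu$.

**Lemma 4.** *If $t\le\ell^{0.1}$, then $g\ge(1-\ell^{-0.08})U(x)$ on $K_x$. For all $t$, we have $g\ge\frac12e^{-t/1000}U(x)$ on $K_x$.*

*Proof.* Suppose $t\le\ell^{0.1}$. The positive currents leaving $K_x$, together with the terms $a\,m(z)g(z)$ on $K_x$, total at most
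$$\big(2N\sigma+2\mu+\ell^{-1.1}+a\ell^{0.01}\big)U(x)\le\ell^{-0.89}U(x).$$
Summing (4) over the sets $\{z\in K_x:g(z)\le s\}$ shows that no edge inside $K_x$ carries more current than this. Any two sites of $K_x$ are joined by a path of resistance at most $\ell^{0.81}$, which gives the first claim.

If $t>\ell^{0.1}$, then by (4) each step of such a path decreases $g$ by a factor of at most $\ell^{0.81}e^\theta$. The path has at most $\ell^{0.01}$ steps, which gives the second claim. $\square$

**Lemma 5.** *On a chain of rate $\eta$ starting in $K_x$, for $2\le i\le N\ell/B$,*
$$g(z_i)\ge c_1\frac\mu\eta\,\frac{U(x)}{w_i^2}\exp\Big(-\frac t{100}-\frac{2i}\ell\min\{t,t^2\}\Big).\tag{7}$$
*Moreover, for $2\le\rho\le7^N$, the sites with $i\ge2$ and $w_i^2\le\rho$ satisfy $i\le N/\eta$ and have total volume at least $\rho/(6\eta)$.*

*Proof.* For $i\ge2$, equation (4) makes $g(z_i)$ proportional to $e^{-\eta i}\sinh(\nu(L-i))$, where
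$$\cosh\nu-\cosh\eta=\tfrac a2(1+2\cosh\eta)\le2a.$$
Since $\cosh(\eta+2\theta)-\cosh\eta\ge6a$, we have $\nu-\eta\le2\theta$. Convexity also gives $\nu-\eta\le2a/\mu$. Together these imply $0\le\nu-\eta\le2\min\{t,t^2\}/\ell$. As $\nu(L-i)\ge1$ in the stated range,
$$g(z_i)\ge\tfrac12e^{-(\eta+\nu)(i-2)}g(z_2),\qquad g(z_3)\ge e^{-\eta-2\nu}g(z_2).$$
Equation (4) at $z_1$ gives $g(z_1)\ge\frac12e^{-\theta}g(z_0)$. At $z_2$ it gives
$$\mu g(z_1)\le\big(\mu+2(\eta+2\nu)+4a\big)g(z_2)\le12\eta(1+t)e^\theta g(z_2).$$
Combining these bounds with Lemma 4 proves (7). The last claim follows from $\log7<2$ and $m(z_i)\ge w_i^2$, by summing a geometric series. $\square$

We next compare $U$ with a Green's function on the cube. Let $\mathsf P$ average over cube neighbors, and write $\mathcal G_q=(1+q-\mathsf P)^{-1}$. Its entries are positive and decrease in $q$. We write $\mathcal G_q(j)$ for the entry at Hamming distance $j$.

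**Lemma 6.** *There are $q\ge\cosh t-1+40/N$ and a function $\lambda\ge0$ supported on $\{x_0,x_1\}$, labelled so that $\lambda(x_0)\ge\lambda(x_1)$, with the following properties.*

*(a) If $d=2$ and $t\le10N$, then $|U-\mathcal G_q\lambda|\le\ell^{-0.06}U^*$.*

*(b) If $t\le50$, then $\frac12\mathcal G_{q_+}\lambda\le U\le2\mathcal G_{q_-}\lambda$, where $q_-=t^2/2+4/N$ and $q_+=c_2(t^2+B/N)$. The constant $c_2$ does not depend on $B$.*

*Proof.* Let $\Gamma\in[0.4\mu,\mu]$ be the mean of the $\omega$ chain coefficients at a knot, and set $q=\cosh t-1+\Gamma/(N\gamma)$.

In both cases $e^t\le\ell^{0.002}$. Sum (4) over $K_x$ and divide by $\omega N\gamma$. Let $\lambda(x)$ be the resulting source term, including the correction from a corridor containing $v$. By (6) and Lemma 4,
$$\big|(1+q)U(x)-\mathsf PU(x)-\lambda(x)\big|\le\ell^{-0.07}\big(U(x)+\mathsf PU(x)+U^*\mathbf 1\{d=2\}\big).\tag{8}$$
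Indeed, replacing values on knots by their maxima produces coefficients of size $O(\ell^{-0.08}e^t)$. Replacing $\sigma/\gamma$ by $\cosh t$, and dropping the terms $a\,m\,g$, costs $O(\ell^{-0.9})U(x)$. Edges between knots cost at most $\ell^{-0.1}e^tU^*$.

The rows of $\mathcal G_q$ sum to $1/q\le N$, so (8) implies (a).

Now let $t\le50$. For suitable $c_2$ we have $q_-+1/N\le q\le q_+-1/N$. If $d\ge3$, then (8) gives $\mathsf PU\le2(2+q)U$, so the right side of (8) is at most $U(x)/N$. Hence
$$(1+q_--\mathsf P)U\le\lambda\le(1+q_+-\mathsf P)U,$$
which implies (b). If $d=2$, then (a) gives $U^*\le2N\lambda(x_0)$, while Lemma 9(c) gives $\mathcal G_q\lambda\ge e^{-52N}\lambda(x_0)\ge\ell^{-0.011}\lambda(x_0)$. So (a) implies (b). $\square$

### 3.4 Volume in the chains.

For $s>0$ let $h(s)=|\{x:U(x)>s\}|$. Call $s$ *covered* if
$$\mathrm{vol}\{z\in V_0\setminus C:g(z)>2s\}\ge c_3N\ell\,h(s),$$
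where $c_3\le1$ is fixed in Lemma 8. Very low levels are covered by a single chain.

**Lemma 7.** *If the network has chains of rate $\eta$, then every $s\le U^*\exp\big(-3N-\frac t{100}-\frac{2tN}{\eta\ell}\big)$ is covered.*

*Proof.* Take such a chain at a knot attaining $U^*$. By Lemma 5, its sites with $i\ge2$ and $w_i^2\le7^N$ satisfy $g\ge c_1N^{-2}7^{-N}e^{3N}s>2s$. Their volume is at least $7^N\ell/(6N^2)\ge N\ell2^N$. $\square$

The next lemma is the main estimate. For small $\alpha$, each Hamming sphere near the seed contributes a volume of order $\ell h(s)$ through its chains, and there are of order $N$ such spheres.

**Lemma 8.** *For a suitable universal $B$, if $t\le50$ and $h(s)\ge2^{0.9N}$, then $s$ is covered.*

*Proof.* Write $h=h(s)$ and $\lambda_0=\lambda(x_0)$. By Lemma 6(b), for some $i\in\{0,1\}$ at least $h/2$ vertices $x$ satisfy $\mathcal G_{q_-}(x_i,x)>s/(4\lambda_0)$. The farthest of them from $x_i$ is at a distance $j$ with $\binom N{\le j}\ge h/2$. Since $\binom N{\le N/4}\le2^{0.82N}$, we have $j\ge N/4$. Lemma 9(d) now gives
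$$s\,h\le48\lambda_0(1+t^2/4)^{-N/4}\le48\lambda_0e^{-c_4t^2N},\tag{9}$$
with $c_4$ independent of $B$.

Next let $x$ be at distance $j\le N/B$ from $x_0$. Lemmas 6(b) and 9(b) give
$$\binom NjU(x)\ge\tfrac12\lambda_0e^{-3c_2}e^{-3c_2t^2N/B}.$$
Fix $B\ge\max\{100,(3c_2+2)/c_4\}$. By (7) and (9), there is a universal $c_5\le1$ such that the chain of rate $\mu$ at $x$ satisfies
$$g(z_i)\ge\frac{3c_5\,s\,h}{\binom Njw_i^2},\qquad2\le i\le N\ell/B.$$
Put $\rho_j=c_5h/\binom Nj$. Since $\binom Nj\le2^{0.1N}$, we have $2\le\rho_j\le2^N$. By Lemma 5, the sites of this chain in $V_0\setminus C$ with $g>2s$ have volume at least $\rho_j/(6\mu)$. Summing over $x$ gives at least
$$\sum_{0\le j\le N/B}\binom Nj\frac{\rho_j}{6\mu}\ge\frac{c_5}{6B^2}N\ell h.$$
Take $c_3=c_5/(6B^2)$. $\square$

### 3.5 Normalized cut of level sets.

**Proposition 1.** *Let $s>0$, and let $T\subset V$ avoid the sink. Suppose that for $z\in V_0\setminus\{v\}$,*
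$$g(z)>(1+1/\ell)s\ \Longrightarrow\ z\in T\ \Longrightarrow\ g(z)>s.\tag{10}$$
*Then $\mathrm{vol}(T)\le c\,\ell\,\mathrm{cut}(T)$.*

*Proof.* By Lemma 3(b), it suffices to show $F(T)\le c\,\mathrm{cut}(T)$. A corridor contained in $T$ has an endpoint other than $v$, so $F(T)\le2Nh(s)$. If $s$ is covered, Lemma 3(b) gives $c_3Nh(s)\le2\,\mathrm{cut}(T)$, and we are done.

Assume from now on that $s$ is not covered. We use the edge-isoperimetric inequality for the cube [6]: at least $|A|(N-\log_2|A|)$ edges leave any nonempty $A\subset\{0,1\}^N$.

**Case 1: $d\ge3$.** We claim that $h(s)<2^{0.9N}$. For $t\le50$ this follows from Lemma 8, so let $t>50$. For $x\notin\{x_0,x_1\}$, apply the maximum principle to the union of $K_x$, its chain, and the near halves of its corridors. By (5),
$$U(x)\le\max_{y\sim x}U(y)/\cosh(t/2).$$
If $h(s)\ge2^{0.9N}$, some $x$ at distance at least $N/4$ from $x_0$ has $U(x)>s$. Then
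$$s\le U^*\cosh(t/2)^{1-N/4}\le U^*e^{-Nt/10},$$
so $s$ is covered by Lemma 7 with $\eta=\mu$. This proves the claim.

Let $A$ be the set of $x$ whose center lies in $T$. Then $|A|\le h(s)+1\le2^{0.91N}$. For every cube edge leaving $A$, the corresponding segment contains a cut edge of weight 1, so $\mathrm{cut}(T)\ge0.09N|A|$. If a corridor lies in $T$, its segment either has both centers in $T$ or contains a cut edge. Hence
$$F(T)\le N|A|/2+\mathrm{cut}(T)\le7\,\mathrm{cut}(T).$$

**Case 2: $d=2$ and $t>10N$.** Lemma 7 with $\eta=N^2/\ell$ gives
$$s>U^*e^{-3N-t/50}.\tag{11}$$
By (5), every corridor without $v$ in its interior has midpoint value at most $2U^*e^{-t/2}<s$. So $F(T)\le1$. If $F(T)=1$, consider the bus from which that corridor's arch rises, together with all its arches. This set is connected through edges of weight at least 1, and it meets both $T$ and its complement. Thus $\mathrm{cut}(T)\ge1$.

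**Case 3: $d=2$ and $t\le10N$.** Here we must exclude the possibility that $T$ is cut mostly along the light wires. Put $U^0=\mathcal G_q\lambda$. Inequality (11) still holds, so $s>e^{-4N}U^*$, and Lemma 6(a) gives
$$|U-U^0|\le\ell^{-0.05}s.$$
Again $h(s)<2^{0.9N}$. For $t\le50$ this follows from Lemma 8. For $t>50$ we have $1+q>e^{49}$, and $U^0=\mathsf PU^0/(1+q)$ off $\{x_0,x_1\}$. So $U^0\le2U^*e^{-49j}$ at distance $j$ from that pair, and every $x$ with $U(x)>s$ is within distance $N/4$ of $x_0$.

Call a knot *split* if $K_x\setminus\{v\}$ meets both $T$ and its complement. By (10) and Lemma 4, a split knot has $U^0(x)=(1+O(\ell^{-0.05}))s$. Call a cube edge *exceptional* if $x_0\ne x_1$ and it is parallel to $x_0x_1$. Along any other edge, the distances to $x_0$ and to $x_1$ change in the same direction. By Lemma 9(a), $U^0$ then changes by a factor of at least $1+40/N$. Hence only an exceptional edge can join two split knots.

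Let $A$ be the set of $x$ whose bus lies in $T$, and $A'$ the set of $x$ whose bus meets both $T$ and its complement. Then $|A|\le h(s)$. Also $N|A'|\le\mathrm{cut}(T)$, since bus edges have weight $N$.

Consider a cube edge $xy$ with $x\in A$ and $y\notin A\cup A'$. If neither of its two arches contains a cut edge, the arch rising from $x$ lies in $T$ and the arch rising from $y$ avoids $T$. Each arch has at least two sites in the opposite knot, so both knots are split and $xy$ is exceptional. Counting the edges that leave $A$ therefore gives
$$N|A|/10\le N|A'|+\mathrm{cut}(T)+|A|,$$
so $N|A|\le40\,\mathrm{cut}(T)$. Finally, if a corridor lies in $T$, its arch either contains a cut edge or rises from a bus meeting $T$. Thus
$$F(T)\le\mathrm{cut}(T)+N(|A|+|A'|)\le42\,\mathrm{cut}(T).\qquad\square$$

**Conclusion.** Take $r\in(1.1,1.14)$ different from every distance between sites, and choose $W$ and $\delta$ as in Lemma 10, with $\delta\le1/10$. Let $f$ be a sum of smooth bumps, one at each site $z$, with mass proportional to $w(z)$. Make the bumps disjoint and so narrow that two sample points are adjacent exactly when their sites are within distance $r$. Let $\mathcal C$ be the union of the bumps at $C$.

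If $n_z$ points fall at $z$, the walk on the sample projects to the walk on $V$ with edge weights $n_zn_{z'}$ and loop weights $n_z(n_z-1)$. By Hoeffding's inequality, with probability at least $1-b_1e^{-b_2n}$ these weights, after a common rescaling, are within factors $1\pm\delta$ of $\kappa$. We work on this event, and enlarge $b_1$ so that $n$ may be assumed large. By (3), the first assertion of Theorem 2 holds whenever $\phi\ge2B/(N\ell^2)$.

Fix $\alpha\in(0,1)$ and a seed whose site is $v\in C$. Let $a=2\alpha/(1-\alpha)$, and let $u$ solve (4) at every site of the perturbed network. By symmetry, any sweep cut $S$ agrees, apart from the seed, with the set of points at some $T\subset V$. Apart from $v$, the set $T$ agrees with $\{u>\beta\}$ for some $\beta$. If $T$ is empty or equals $V$, a nonempty proper $S$ has a single point on one side, so $\Phi(S)=1$. Otherwise the cut and both volumes are of order $n^2$, and the seed changes them by at most $n$, so $\Phi(S)\ge\Phi(T)/2$. There are three possibilities.

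- *The sink meets both $T$ and its complement.* Apply Lemma 3(a) to the side not containing $o$.
- *The sink lies in $T$.* By Lemma 10, $u>u(o)>\beta$ on $C$. Thus $F(V\setminus T)=0$, and Lemma 3(b) applies to $V\setminus T$.
- *The sink avoids $T$.* We may take $\beta>u(o)$. Lemma 10 gives (10) with $s=(\beta-u(o))/(1+\frac1{3\ell})$, so Proposition 1 applies.

In each case $\Phi(T)\ge c/\ell$. Finally, let $\ell$ be the least even integer with $N\ell^2\ge2B/\phi$. For $\phi\le\phi_0(d)$, we have $N\ell^2\le4B/\phi$ and $\log\ell\ge\frac13\log(1/\phi)$. Hence
$$\frac1\ell\ge\sqrt{\frac{N\phi}{4B}}\ge c\sqrt{d\,\phi\log(1/\phi)},$$
which proves Theorem 2. $\square$

## 4 Auxiliary Inequalities.

We collect the estimates on the cube and the perturbation bound used above.

**Lemma 9.** *For $q>0$ and $N\ge4$:*

*(a) $\mathcal G_q(j+1)\le\mathcal G_q(j)/(1+q)$;*

*(b) $\binom Nj\mathcal G_q(j)\ge e^{-q(2j+1)}$ for $j\le N/4$;*

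*(c) $\mathcal G_q(j)\ge e^{-N}(1+q)^{-N-1}$;*

*(d) $\binom N{\le j}\,\mathcal G_{t^2/2+4/N}(j)\le6(1+t^2/4)^{-j}$ for $t\ge0$.*

*Proof.* We use the series $\mathcal G_q=\sum_{i\ge0}(1+q)^{-i-1}\mathsf P^i$. A walk from distance $j+1$ to the origin must first reach distance $j$, which takes at least one step. This gives (a). Below distance $N/4$, the distance has drift at least $1/2$, so the walk from the origin reaches distance $j$ in expected time at most $2j$. Jensen's inequality gives (b). Counting shortest paths gives (c), since $j!/N^j\ge N!/N^N\ge e^{-N}$.

For (d), only terms with $i\ge j$ contribute to the series, so it suffices to treat $t=0$. In continuous time, the coordinates at time $\tau$ have flipped independently with probability $y=(1-e^{-2\tau/N})/2$. Changing variables,
$$\mathcal G_{4/N}(j)=N\int_0^{1/2}(1-2y)\,y^j(1-y)^{N-j}\,dy.$$
Let $j\le N/2$ and $\Theta\sim\mathrm{Beta}(j+1,N-j+1)$. The mean and variance of $\Theta$ give
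$$\binom Nj\mathcal G_{4/N}(j)\le\mathbb E(1-2\Theta)_+\le\frac{N-2j}N+\frac1{\sqrt N}.$$
The ratio $\binom N{\le j}/\binom Nj$ is at most $(N+1)/(N-2j+1)$, by comparison with a geometric series. It also increases with $j$, so it is at most $2^N/\binom N{\lfloor N/2\rfloor}\le2\sqrt N$. Hence $\binom N{\le j}\mathcal G_{4/N}(j)\le3$. For $j>N/2$, use (a) and $\binom N{\le j}\le2\binom N{\le N/2}$. $\square$

**Lemma 10.** *For all sufficiently large $W$ and sufficiently small $\delta>0$, the following holds. Multiply each edge and loop weight of the hard network by a factor in $[1-\delta,1+\delta]$. Let $a>0$ and $v\in C$, and let $u$ solve (4) at every site of the perturbed network. Then*
$$|u(z)-u(o)-g(z)|\le\frac{g(z)}{3\ell}\qquad\text{for all }z\in V_0.$$

*Proof.* Assume $\delta\le1/2$, and let $g'$ be the analogue of $g$ in the perturbed network. By the all-minors matrix-tree theorem [3], each value of $g$ is a ratio of polynomials in the quantities $\kappa(z,z')$ and $a\,m(z)$, with nonnegative coefficients and degree at most $|V|$. So $g'/g\to1$ off $Z$ as $\delta\to0$, uniformly in $a$.

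Let $Y$ be the perturbed walk, $\tau$ its hitting time of $Z$, and $u_y$ the solution on the whole network with source $y$. Summing (4) over level sets shows that $u_y$ sends at most unit current through any edge. The set $Z$ is connected through edges of weight at least $W/2$, and the total of the terms $a\,m\,u_y$ is 1. Therefore
$$|u_y(z)-u_y(o)|\le2|Z|/W\quad(z\in Z),\qquad a\,u_y(o)\le2/W.$$
On $Z$ we have $u=\mathbb E_v[(1+a)^{-\tau}u_{Y_\tau}]$, and $\tau\ge L$ from $v$. So $u$ satisfies both bounds with an additional factor $(1+a)^{-L}$.

For $z\notin Z$ we have $u(z)=g'(z)+\mathbb E_z[(1+a)^{-\tau}u(Y_\tau)]$. Since $1-(1+a)^{-\tau}\le a\tau$, it follows that
$$|u(z)-u(o)-g'(z)|\le\frac2W(1+a)^{-L}\big(|Z|+\mathbb E_z\tau\big).$$
Each $z\in V_0$ is joined to $v$ by a path of fewer than $L$ edges avoiding $Z$, so $g'(z)\ge b(1+a)^{-L}$ for some $b>0$. Both $b$ and an upper bound for $\mathbb E_z\tau$ can be chosen independently of $a$, $W$ and the perturbation. Taking $W$ large and $\delta$ small completes the proof. $\square$
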